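\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of Size-Independent Sample Complexity\\ for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sellke \cite{Sel23} bounded the Rademacher complexity of norm-constrained ReLU networks by the product of the Frobenius norms times a factor that can grow like the square root of the depth. We give a short proof of this theorem using only plane geometry and the basic contraction lemma. The proof also shows that the extra factor can be dropped altogether.
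\end{abstract}

\section{Introduction}

Neural networks often generalize well despite having far more parameters than training examples. Bounds that count parameters \cite{AB99} cannot account for this. A line of work beginning with \cite{Bar96} therefore measures a network by the size of its weights, often through the Rademacher complexity \cite{BM02}. The estimates of \cite{BFT17,NBS18}, for example, involve the product of the operator norms of the layers and a polynomial in the depth.

For the product of Frobenius norms, the standard method is to remove one layer at a time with the contraction lemma \cite{LT91}. The difficulty is that a neuron can enter the next layer with either sign, and contraction with absolute values loses a factor of $2$. At depth $D$ this led to a factor $2^{D-1}$ in \cite{NTS15}. Golowich, Rakhlin and Shamir \cite{GRS20} reduced the loss to order $\sqrt D$ by incurring it inside an exponential moment. Sellke \cite{Sel23} refined their bound to \eqref{eq:sellke} below. His proof divides the layers into blocks, runs their argument on each block with a separately tuned exponent, joins the blocks by the bounded differences inequality, and then optimizes the division dyadically.

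We prove Sellke's bound without exponential moments, concentration inequalities or blocks, by showing that the factor of $2$ need never be paid. There are two observations. First, a ReLU layer of unit Frobenius norm shrinks the area spanned by two nonnegative vectors by at least half. It follows that the input to a neuron at depth $d$ has the same sign on all data points, up to an error $O(2^{-d/2})$. Second, on such inputs the ReLU is an average of two slightly shifted copies, up to sign, of one \emph{odd} $1$-Lipschitz function, and for odd functions contraction loses nothing. Each layer thus has an additive cost, and the costs form a geometric series. The resulting bound has rate $n^{-1/2}$ in the sample size $n$ and no depth factor; to our knowledge this is new.

Our way of peeling off a layer is that of \cite{NTS15,GRS20}, and the advantage of odd activations was noted in \cite{NTS15}. The area estimate is a two-point form of the known tendency of deep networks with small Frobenius norms toward low rank \cite{GRS20,TVS23,Jac23,BSJ25}. In \cite{GRS20} this tendency was already used to remove the depth factor, at the price of a slower rate in $n$.

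Two recent papers treat related questions. Nakhleh and Nowak \cite{NN26} obtain depth-independent bounds for ReLU networks of bounded path norm with one-dimensional input. Shamir \cite{Sha26} replaces the product of Frobenius norms by a sum of pairwise products when the operator norms are fixed, again with a slower rate in $n$.

\subsection{Problem Formulation and Main Result}
\label{subsec:setup}

We use the setting of \cite{Sel23}. Write $\|\cdot\|$ for the Euclidean norm and $\sigma(s)=\max(s,0)$; scalar functions act on vectors entrywise. Let $\cX\subseteq\{x\in\R^{w_0}:\|x\|\le B\}$. Given numbers $0<M_{\op}(m)\le M_F(m)$, let $\cF_D$ consist of all real-valued functions on $\cX$ of the form
\[
x\mapsto W_D\,\sigma(W_{D-1}\,\sigma(\cdots\sigma(W_1x))),
\qquad
\|W_m\|_F\le M_F(m),\quad \|W_m\|_{\op}\le M_{\op}(m),
\]
with hidden layers of any widths. For $0\le d\le D$ put
\[
P_F(d)=\prod_{m=1}^d M_F(m),
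\qquad
R(d)=\prod_{m=1}^d\frac{M_{\op}(m)}{M_F(m)},
\]
so that $R(0)=1$. With $\eps$ uniform on $\{\pm1\}^n$, the Rademacher complexity is
\[
\cR_n(\cF_D)=\sup_{x_1,\dots,x_n\in\cX}\ \E\sup_{f\in\cF_D}\frac1n\sum_{i=1}^n\eps_if(x_i).
\]

\begin{theorem}
\label{thm:main}
For all $D,n\ge1$,
\begin{equation}
\label{eq:main}
\cR_n(\cF_D)\le 14\,Bn^{-1/2}P_F(D).
\end{equation}
In particular, since $R(0)=1$, we have the bound of \cite[Theorem 1]{Sel23}:
\begin{equation}
\label{eq:sellke}
\cR_n(\cF_D)\le 15\,Bn^{-1/2}P_F(D)\sqrt{\sum_{d=0}^{D-1}R(d)}.
\end{equation}
\end{theorem}

When $M_{\op}=M_F$, the square root in \eqref{eq:sellke} equals $\sqrt D$. In this case \eqref{eq:main} is sharp up to its constant if $\cX$ contains a point $x$ of norm $B$: take every $x_i=x$, and note that networks of width one attain both values $\pm BP_F(D)$ there. Our proof uses that the ReLU is nonnegative, whereas the $\sqrt D$ bound of \cite{GRS20} holds for every $1$-Lipschitz positively homogeneous activation.

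\section{Main Argument}

We prove the two observations in turn. Let $A(a,b)$ denote the area of the parallelogram spanned by vectors $a$ and $b$.

\begin{lemma}
\label{lem:area}
If $a,b$ have nonnegative entries and $\|W\|_F\le1$, then $A(\sigma(Wa),\sigma(Wb))\le\frac12A(a,b)$.
\end{lemma}

\begin{proof}
If $A(a,b)=0$, then one of $a,b$ is a nonnegative multiple of the other, and the layer preserves this. Otherwise $a,b$ span a plane $\Pi$. By projecting, we may assume that the rows of $W$ lie in $\Pi$. Every $r\in\Pi$ satisfies
\[
\|\ip ra\,b-\ip rb\,a\|=A(a,b)\,\|r\|,
\]
since in orthonormal coordinates on $\Pi$ the vector on the left is $(a_1b_2-a_2b_1)(-r_2,r_1)$.

Given a row $r$ of $W$, put $\alpha=\ip ra$ and $\beta=\ip rb$. Let $r'\in\Pi$ be the vector with $\ip{r'}a=\sigma(\alpha)$ and $\ip{r'}b=\sigma(\beta)$. As $a,b$ are nonnegative and $\sigma$ is $1$-Lipschitz,
\[
A(a,b)\,\|r'\|=\|\sigma(\alpha b)-\sigma(\beta a)\|\le\|\alpha b-\beta a\|=A(a,b)\,\|r\|.
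\]
So the matrix $W'$ with rows $r'$ has $\|W'\|_F\le1$, and it maps $a,b$ to $\sigma(Wa),\sigma(Wb)$. On $\Pi$ it multiplies areas by the product of its two singular values, which is at most $\frac12\|W'\|_F^2\le\frac12$.
\end{proof}

The only outside result we need is the contraction lemma in its basic form \cite[Lemma 26.9]{SB14}: if $Z\subseteq\R^n$ is nonempty and bounded and $\varphi:\R\to\R$ is $1$-Lipschitz, then\footnote{We recall the standard proof, which removes $\varphi$ from one coordinate $i$ at a time. Fix the other signs, and let $c(z)$ be the sum of the other terms. Averaging over $\eps_i$ gives $\frac12\sup_{z,z'}[c(z)+c(z')+\varphi(z_i)-\varphi(z_i')]\le\frac12\sup_{z,z'}[c(z)+c(z')+|z_i-z_i'|]$, and the absolute value can be dropped by symmetry in $z,z'$.}
\begin{equation}
\label{eq:contraction}
\E\sup_{z\in Z}\ip\eps{\varphi(z)}\le\E\sup_{z\in Z}\ip\eps z.
\end{equation}
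The next lemma is a version with absolute values. For nonempty bounded $T\subseteq\R^n$, define
\[
\rho(T)=\E\sup_{t\in T}|\ip\eps t|.
\]

\begin{lemma}
\label{lem:odd}
Let $\eta>0$, and suppose no $t\in T$ has both an entry above $\eta$ and an entry below $-\eta$. Then
\[
\rho(\sigma(T))\le\rho(T)+\tfrac52\,\eta\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the odd function with $\varphi(s)=|s-\eta|-\eta$ for $s\ge0$; it is $1$-Lipschitz. Let $U$ be the set of $u\in T\cup(-T)$ whose entries are all at least $-\eta$, so that $T\subseteq U\cup(-U)$ by hypothesis. Writing $\one=(1,\dots,1)$, for $u\in U$ we have $\varphi(u+\eta\one)=|u|-\eta\one$ and $\varphi(u+2\eta\one)=u$. Hence
\begin{equation}
\label{eq:average}
\sigma(\pm u)=\frac{|u|\pm u}2=\frac{\varphi(u+\eta\one)\pm\varphi(u+2\eta\one)}2+\frac\eta2\one.
\end{equation}
Put $Z=\{\pm(u+\eta\one),\ \pm(u+2\eta\one):u\in U\}$. Since $\varphi$ is odd, both $Z$ and $\varphi(Z)$ are symmetric about the origin, so \eqref{eq:contraction} reads $\rho(\varphi(Z))\le\rho(Z)$. Using \eqref{eq:average} and $\E|\ip\eps\one|\le\sqrt n$, we conclude that
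\[
\rho(\sigma(T))
\le\rho(\varphi(Z))+\tfrac12\eta\sqrt n
\le\rho(Z)+\tfrac12\eta\sqrt n
\le\rho(T)+\tfrac52\eta\sqrt n.
\qedhere
\]
\end{proof}

\subsection{Summing over the Layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By positive homogeneity we may take $B=1$ and every $M_F(m)=1$. Fix $x_1,\dots,x_n\in\cX$. Write $h_0(x)=x$ and $h_d(x)=\sigma(W_dh_{d-1}(x))$, and set
\[
T_d=\Big\{\big(\ip v{h_d(x_i)}\big)_{i=1}^n\ :\ \|v\|\le1,\ \ \|W_1\|_F,\dots,\|W_d\|_F\le1\Big\}\subseteq[-1,1]^n,
\]
allowing all widths. The vector of values of any $f\in\cF_D$ lies in $T_{D-1}$, so it suffices to show $\rho(T_{D-1})\le14\sqrt n$.

We claim that $T_d$ satisfies the hypothesis of Lemma~\ref{lem:odd} with $\eta_d=2^{(1-d)/2}$. Let $t\in T_d$ come from $W_1,\dots,W_d,v$, and suppose $t_i>0>t_j$. Append a layer $W_{d+1}$ with the two rows $\pm v/\sqrt2$. Then $h_{d+1}(x_i)=(t_i,0)/\sqrt2$ and $h_{d+1}(x_j)=(0,|t_j|)/\sqrt2$. Applying Lemma~\ref{lem:area} to layers $2,\dots,d+1$, whose inputs are nonnegative, gives
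\[
\tfrac12|t_it_j|=A\big(h_{d+1}(x_i),h_{d+1}(x_j)\big)\le2^{-d}A\big(h_1(x_i),h_1(x_j)\big)\le2^{-d}.
\]
Thus $|t_it_j|\le\eta_d^2$, which proves the claim.

Next consider any element of $T_{d+1}$. If $r_k$ are the nonzero rows of its matrix $W_{d+1}$, then
\[
\ip v{h_{d+1}(x)}=\sum_kv_k\|r_k\|\;\sigma\big(\ip{r_k/\|r_k\|}{h_d(x)}\big),
\qquad
\sum_k|v_k|\,\|r_k\|\le\|v\|\,\|W_{d+1}\|_F\le1.
\]
The triangle inequality and Lemma~\ref{lem:odd} therefore give
\[
\rho(T_{d+1})\le\rho(\sigma(T_d))\le\rho(T_d)+\tfrac52\eta_d\sqrt n.
\]
Starting from $\rho(T_0)=\E\|\sum_i\eps_ix_i\|\le\sqrt n$ and summing, we obtain
\[
\rho(T_{D-1})\le\Big(1+\frac52\sum_{d\ge0}2^{(1-d)/2}\Big)\sqrt n=(6+5\sqrt2)\sqrt n\le14\sqrt n.
\qedhere
\]
\end{proof}

\end{document}
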